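# ORTHONORMAL BASES THAT KEEP CYCLICALLY SHIFTED WINDOWS SPARSE, AND CLASSIFICATION OF THE SAME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every cyclic shift of every vector of an orthonormal basis of $\mathbb C^n$ has at most $s$ nonzero coefficients in that basis. It is shown that the basis differs from a basis of all-pass filtered Dirac combs by a unitary matrix with at most $F(s)$ nonzero entries in each row and column, where $F$ does not depend on $n$. For prime $n$, the only models are the Fourier basis and the all-pass filtered standard bases. The function $F$ is not explicit and grows at least exponentially. For the autocorrelation of a single vector of prime length with sparse shifts, an explicit bound of sharp exponential order is proved.

## FIELD

**[0001]** This paper concerns compressed sensing of a stream through a sliding window. It determines, up to a change of basis of bounded sparsity, the orthonormal bases in which exact sparsity survives all cyclic shifts of the window.

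## BACKGROUND

**[0002]** Freris, Öçal and Vetterli [D1] sample the windows $x^{(i)}=(x_i,\dots,x_{i+n-1})$ of a stream, assuming that one orthonormal basis $\Phi$ makes all of them sparse. In their equation (11), the coefficient vectors $\alpha^{(i)}=\Phi^*x^{(i)}$ obey

$$\alpha^{(i+1)}=\Phi^*\Pi\Phi\,\alpha^{(i)}+(x_{i+n}-x_i)\,\Phi^*e_{n-1},\tag{1}$$

where $\Pi$ is the cyclic shift and $e_{n-1}$ is the last standard basis vector. For an $n$-periodic stream the second term vanishes. Two particular bases are treated in [D1]: the standard basis, in which $\Phi^*\Pi\Phi$ is a permutation, and the Fourier basis, in which it is diagonal. In both, the first term of (1) can be iterated indefinitely without loss of sparsity.

**[0003]** The question addressed here is which other bases behave in this way, when sparsity may deteriorate by a bounded factor. All powers of $\Pi$ must be considered. A single step says little, since a unitary operator with a cyclic vector is five-diagonal in an orthonormal basis beginning with that vector [D2].

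**[0004]** No earlier answer is known to the author. The sensitivity of wavelet coefficients to shifts is well documented [D3]. Cheon and Shader [D4] showed that an orthogonal matrix with a full row has at least order $n\log n$ nonzero entries, which concerns sparsity relative to a basis given in advance. Here the reference basis has to be found. The closest analogue is the theorem of Schlichting and of Bergman and Lenstra [D5], by which a subgroup uniformly commensurable with its conjugates is commensurable with a normal subgroup. Theorem 2 below is related to the logarithmic lower bounds for partial sums [D6], which treat one particular convolution kernel.

## SUMMARY OF THE RESULTS

**[0005]** For an orthonormal basis $\Phi=(\phi_j)$ of $\mathbb C^n$, the *slide number* is

$$s(\Phi)=\max_{t,j}\|\Phi^*\Pi^t\phi_j\|_0 .$$

It is the least $s$ such that, for every $k$, an $n$-periodic stream with one $k$-sparse window has only $sk$-sparse windows.

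**[0006]** A *comb* is a nonzero vector whose discrete Fourier transform has constant modulus on a coset of a subgroup of $\mathbb Z_n$ and vanishes elsewhere. Thus it is a modulated Dirac comb passed through an all-pass filter. A *comb basis* is obtained by partitioning the frequencies into cosets, possibly of different subgroups, choosing a unit comb on each coset, and taking its pairwise non-proportional shifts, with arbitrary unimodular factors. These are exactly the bases with $s(\Phi)=1$.

Let $D(\Phi,\Psi)$ be the largest number of nonzero entries in a row or column of $\Psi^*\Phi$.

**[0007] Theorem 1.** *There is a function $F$ with the following property. For every $n$ and every orthonormal basis $\Phi$ of $\mathbb C^n$ with $s(\Phi)\le s$, some comb basis $\Psi$ satisfies $D(\Phi,\Psi)\le F(s)$. Conversely, $s(\Phi)\le D(\Phi,\Psi)^2$ for every comb basis $\Psi$.*

Hence $\Phi$ can be replaced by a basis in which the first term of (1) is a permutation with phases, and the sparsity of every signal changes by a factor of at most $F(s)$.

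**[0008] Corollary.** *Let $n$ be prime and $s(\Phi)\le s$. Then $D(\Phi,\Psi)\le F(s)$, where $\Psi$ is the Fourier basis or the image of the standard basis under a unitary circulant matrix. In the Fourier case, $D(\Phi,\Psi)\le s$ once $n>(s+1)F(s)$.*

In this sense, the two bases of [D1] are the only ones for prime window lengths.

**[0009]** The second theorem concerns a single periodic stream and places no condition on the basis.

**Theorem 2.** *Suppose that all cyclic shifts of a nonzero $x\in\mathbb C^n$ are $k$-sparse in one orthonormal basis. Then its autocorrelation $f(t)=\langle\Pi^tx,x\rangle$ is a sum of nonzero functions $f_1,\dots,f_m$, with $m\le20k$ and*

$$\sum_{a=1}^m\log_2\frac{4\,\|f_a\|_0\,\|\hat f_a\|_0}{n}\le 40k .$$

*If $n$ is prime, then $f=g+h$ with $\|\hat g\|_0+\|h\|_0\le2^{40k}$.*

**[0010]** The Haar basis shows that the last bound is sharp apart from the constant in the exponent, and that $F$ grows at least exponentially. The proof of Theorem 1 uses compactness and gives no explicit upper bound on $F$. All statements concern exact sparsity.

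## DETAILED DESCRIPTION

**[0011]** Throughout, $G=\mathbb Z_n$, $(\Pi x)(u)=x(u+1)$ and $e(u)=\exp(2\pi iu/n)$. The Fourier transform is unitary, and inner products are linear in the first argument. Then

$$\langle x,\Pi^ty\rangle=\sum_\omega \hat x(\omega)\overline{\hat y(\omega)}\,e(-\omega t).\tag{2}$$

The *spectrum* of $x$ is the support of $\hat x$. By (2), $x$ is orthogonal to all shifts of $y$ exactly when their spectra are disjoint.

For a subgroup $H\le G$, let $H^\perp=\{\omega:\omega h=0\text{ for all }h\in H\}$. An *$H$-eigenvector* is a common eigenvector of the $\Pi^h$, $h\in H$. Equivalently, it is a nonzero vector whose spectrum lies in one coset of $H^\perp$.

**[0012]** Relative to $\Phi$, the *support* and *weight* of $x$ are

$$S(x)=\{j:\langle x,\phi_j\rangle\ne0\},\qquad w(x)=|S(x)|.$$

Through paragraph [0026] it is assumed that $s(\Phi)\le s$. Then $w(\Pi^tx)\le s\,w(x)$. Also, for fixed $t$, an index $i$ belongs to $S(\Pi^t\phi_j)$ for at most $s$ values of $j$, because this is equivalent to $j\in S(\Pi^{-t}\phi_i)$.

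**[0013]** The following known results are used.

- **Sunflower lemma [D7].** Among more than $r!L^r$ distinct sets of size at most $r$, there are $L+1$ whose pairwise intersections all equal one set, called the core.
- **Uncertainty principles.** A nonzero function on $\mathbb Z_n$ satisfies $\|f\|_0\|\hat f\|_0\ge n$ [D8]. For prime $n$ it satisfies $\|f\|_0+\|\hat f\|_0\ge n+1$ [D9].
- **Ultraproducts [D10].** In an ultraproduct along a nonprincipal ultrafilter on $\mathbb N$, a first-order statement holds exactly when it holds in almost all factors (Łoś's theorem). An *internal* set, meaning an ultraproduct of subsets, that is covered by countably many internal sets is covered by finitely many of them (saturation).

**[0014]** The case $s=1$ is the classical description of monomial representations. By (2), an $H$-eigenvector $b$ is a comb on a full coset of $H^\perp$ if and only if

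$$\langle b,\Pi^tb\rangle=0\quad\text{for all }t\notin H.\tag{3}$$

Its shifts by representatives of $G/H$ then form an orthogonal basis of the vectors with spectrum in that coset. So comb bases are orthonormal and have slide number $1$.

Conversely, if $s(\Phi)=1$, then $G$ permutes the lines $\mathbb C\phi_j$. Each $\phi_j$ satisfies (3) with $H$ the stabilizer of its line, and different orbits have disjoint spectra. Hence $\Phi$ is a comb basis.

**[0015] Lemma 1.** *In a family of pairwise orthogonal nonzero vectors of weight at most $K$, each index lies in the supports of at most $K\cdot K!K^K$ members.*

*Proof.* At most $K$ members have the same support. If the bound failed at $j$, the sunflower lemma would give $K+1$ members whose supports have a core $Y\ni j$. Their restrictions to $Y$ would be nonzero and pairwise orthogonal, although $|Y|\le K$. ∎

**[0016]** A vector $v$ is called *$K$-regular with group $H$* if:

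1. $v$ is an $H$-eigenvector;
2. $w(\Pi^tv)\le K$ for all $t$;
3. each index lies in $S(\Pi^tv)$ for at most $K|H|$ values of $t\in G$.

**Lemma 2.** *If $v,v'$ are $K$-regular with groups $H,H'$ and their spectra meet, then $|H+H'|\le K^2\min(|H|,|H'|)$.*

*Proof.* The set $\{t:\langle v',\Pi^tv\rangle\ne0\}$ is nonempty and invariant under $H+H'$. By conditions 2 and 3 it has at most $K^2|H|$ elements, and by symmetry at most $K^2|H'|$. ∎

**[0017] Lemma 3.** *There is an integer $K=K(s)$ such that each $\phi_j$ is a sum of at most $K$ vectors that are $K$-regular, possibly with different groups.*

*Proof.* The first stage splits $\phi_j$ by lowering the mean weight

$$\sigma(v)=\frac1n\sum_t w(\Pi^tv).$$

This quantity is shift-invariant, is at least $1$ for $v\neq0$, and satisfies $\sigma(\phi_j)\le s$. Put $r=s^2$, $L=2sr^3$ and $B=r!L^r$. If $\sigma(v)\le s$, some shift of $v$ has weight at most $s$, so all shifts have weight at most $r$.

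Suppose that $\sigma(v)\le s$ and that some index lies in more than $B$ *distinct* sets $S(\Pi^tv)$. Then $L+1$ of these sets form a sunflower with a nonempty core $Y$, and at least $L$ of them differ from $Y$. Thus

$$\Pi^{t_a}v=u_a+u_a'\qquad(1\le a\le L),$$

where $S(u_a)=Y$ and the sets $S(u'_a)$ are nonempty, pairwise disjoint and disjoint from $Y$.

Fix $t$. The set $\bigcup_{i\in Y}S(\Pi^t\phi_i)$ has at most $rs$ elements, and it meets $S(\Pi^t\phi_l)$ for at most $rs^2=r^2$ indices $l$. So for all but $r^2$ values of $a$, the vectors $\Pi^tu_a$ and $\Pi^tu_a'$ have disjoint supports, and their weights add up to $w(\Pi^{t+t_a}v)$. For the remaining $a$, their weights add up to at most $sr$. Averaging over $t$ and $a$ gives an $a$ with

$$\sigma(u_a)+\sigma(u_a')\le\sigma(v)+\frac{sr^3}{L}=\sigma(v)+\frac12 .$$

Hence $v=\Pi^{-t_a}u_a+\Pi^{-t_a}u_a'$ is a sum of two nonzero vectors, each of mean weight at most $\sigma(v)-\frac12$.

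After at most $2s$ rounds, $\phi_j$ is a sum of at most $4^s$ nonzero vectors $v$ with $\sigma(v)\le s$, for each of which every index lies in at most $B$ distinct sets $S(\Pi^tv)$.

**[0018]** The second stage finds a subgroup for such a $v$. It uses a stabilizer argument of the kind familiar from approximate groups [D11].

Let $M$ be the largest number of values of $t$ giving the same set $S(\Pi^tv)$, and let $W_0$ be the span of the basis vectors indexed by that set. Then $\dim W_0\le r$, and

$$\text{each index lies in }S(\Pi^tv)\text{ for at most }BM\text{ values of }t.\tag{4}$$

For a subspace $W$, put $A(W)=\{t:\Pi^tv\in W\}$. Let $A_0=A(W_0)$, so that $|A_0|\ge M$. At most $r$ of the vectors $\Pi^av$, $a\in A_0$, span all of them; call these $\Pi^{t_i}v$. Since shifts commute, each $\Pi^{a+b}v$ with $a,b\in A_0$ is a combination of the $\Pi^{t_i+t_l}v$. These involve at most $r^3$ indices in total. By (4),

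$$|A_0+A_0|\le QM,\qquad Q=r^3B.$$

Define $\varepsilon_r=1$ and $\varepsilon_{d-1}=\varepsilon_d^2/(2Q)$. Among subspaces $W\subseteq W_0$ with $|A(W)|\ge\varepsilon_{\dim W}M$, choose one of least dimension $d$. The space $W_0$ qualifies, and $d\ge1$. Put

$$A=A(W),\qquad H=\{t:\Pi^tW=W\},\qquad \rho(t)=|A\cap(A+t)|.$$

Since $A\cap(A+t)=A(W\cap\Pi^tW)$, minimality gives $\rho(t)<\varepsilon_{d-1}M$ for $t\notin H$. Also $\sum_t\rho(t)=|A|^2$, while $\sum_t\rho(t)^2$ counts the solutions of $a+b=a'+b'$ in $A$. By the Cauchy–Schwarz inequality,

$$2\varepsilon_{d-1}M|A|^2\le\frac{|A|^4}{QM}\le\sum_t\rho(t)^2\le|H||A|^2+\varepsilon_{d-1}M|A|^2 .$$

Therefore $|H|\ge\varepsilon_0M$.

A shift of $v$ lies in $W$, so the vectors $\Pi^hv$, $h\in H$, span a space of dimension at most $r$. Diagonalizing $H$ on that space writes $v$ as a sum of at most $r$ $H$-eigenvectors, each a combination of at most $r$ shifts of $v$. Each satisfies condition 2 with constant $r^2$. By (4), each satisfies condition 3 with constant $rB/\varepsilon_0$. ∎

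**[0019]** A regular vector need not have a flat spectrum, and dividing $\hat v$ by $|\hat v|$ generally destroys sparsity. The next lemma finds the appropriate filter as a greatest common divisor.

**Lemma 4.** *There is $F_1=F_1(s)$ such that every frequency lies in the spectrum of a comb of weight at most $F_1$.*

*Proof.* Modulating all basis vectors by the same character preserves the slide number, and modulation maps combs to combs. So it suffices to treat the frequency $0$. By Lemma 3 there is a $K$-regular $v$, with group $H$, such that $\hat v(0)\ne0$. Its spectrum lies in $H^\perp$, so $v$ is $H$-invariant.

Put $\Gamma=G/H$. Elements of the group ring $\mathbb C[\Gamma]$ are written $\sum a_tz^t$, with involution $(\sum a_tz^t)^*=\sum\bar a_tz^{-t}$. For $H$-invariant $y$, define the bracket product, as is customary for shift-invariant spaces, by

$$[x,y]=\sum_{t\in\Gamma}\langle x,\Pi^ty\rangle z^t .$$

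It is linear in $x$ and satisfies $[\Pi^tx,y]=z^t[x,y]$. If $x$ is also $H$-invariant, then $[y,x]=[x,y]^*$. Substituting $z^t=e(\omega t)$ with $\omega\in H^\perp$ turns $[x,y]$ into $|\Gamma|\hat x(\omega)\overline{\hat y(\omega)}$. Consequently

$$[x,v]\,[v,y]=[v,v]\,[x,y].\tag{5}$$

Put $c=[v,v]$ and $c_j=[\phi_j,v]$. By regularity, $c$ has at most $K^2$ terms, each $c_j$ has at most $K$ terms, and at most $K|\Gamma|$ of the $c_j$ are nonzero.

**[0020]** *Step 1: a sparse divisibility relation.* It is claimed that

$$c_ic_j^*=c\,d_{ij},\quad\text{where }d_{ij}\text{ has at most }K^{10}\text{ terms}.\tag{6}$$

Decompose $\phi_i$ by Lemma 3 and discard the summands whose spectra miss that of $v$. Average each remaining summand over $H$, and let $x_i$ be the sum of these averages. Then $x_i$ is $H$-invariant and $[x_i,v]=c_i$.

A remaining summand $u$, with group $H'$, has a frequency in $H^\perp$ and is therefore fixed by $H\cap H'$. By Lemma 2, its average is a combination of at most $K^2$ shifts of $u$, and $|H'|\le K^2|H|$. Hence $w(x_i)\le K^4$, and each index lies in $S(\Pi^tx_i)$ for at most $K^6$ classes $t\in\Gamma$. So $d_{ij}=[x_i,x_j]$ has at most $K^{10}$ terms, and (5) gives (6).

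**[0021]** *Step 2: passage to a limit.* Suppose that the lemma fails for some $s$. For each $\nu\in\mathbb N$, take an instance in which no comb of weight at most $\nu$ has $0$ in its spectrum. Form the ultraproduct of these instances along a nonprincipal ultrafilter $\mathcal U$, keeping the same letters for the limit objects.

The scalars now form an algebraically closed field $\mathbb C_{\mathcal U}$ of characteristic zero, with a conjugation. Let $V$ be the space of *finite* linear combinations of the $\phi_j$. It contains $v$, and it is invariant under all shifts because $s$ is fixed. Let $R=\mathbb C_{\mathcal U}[\Gamma]$ be the ordinary group ring. Its elements are the limits of sequences with boundedly many terms. Thus (6) holds in $R$, and $[x,v]\in R$ for all $x\in V$.

**[0022]** *Step 3: reduction to one Laurent polynomial ring.* It is shown first that some finitely generated subgroup $E\le\Gamma$ has the following property:

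$$\text{for all }i,j\text{ there are }a,b\in\mathbb C_{\mathcal U}[E]\text{ with }c=ab,\quad c_i\in aR,\quad c_j^*\in bR.\tag{7}$$

Let $\Gamma_0$ be generated by the exponents occurring in $c$, and put

$$\Delta=\{t\in\Gamma:Nt\in\Gamma_0\text{ for some integer }N\ge1\}.$$

Multiplication by $N$ is at most $N$-to-one in a cyclic group, and hence in $\Gamma$. So $\Delta$ is countable. The quotient $\Gamma/\Delta$ is torsion-free.

Consider a finitely generated $E$ with $\Gamma_0\le E\le\Delta$. The ring $\mathbb C_{\mathcal U}[E]$ is a finite product of Laurent polynomial rings, one for each character of the torsion subgroup of $E$. Each factor is a unique factorization domain. List finitely many factorizations $c=ab$ by making the following choices in all possible ways:

- in a factor where $c\ne0$, let $a$ run over the divisors of $c$ up to units;
- in a factor where $c=0$, let $(a,b)$ be $(0,1)$ or $(1,0)$.

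Over all such $E$, countably many factorizations are listed.

Given $i,j$, let $E'$ be generated by the exponents in $c,c_i,c_j,d_{ij}$, and put $E=E'\cap\Delta$. Then $E'/E$ is finitely generated and torsion-free, so $E'\cong E\oplus\mathbb Z^m$. The factors of $\mathbb C_{\mathcal U}[E']$ arise from those of $\mathbb C_{\mathcal U}[E]$ by adjoining $m$ Laurent variables, which keeps primes prime. In a factor where $c\neq0$, relation (6) therefore allows the prime factors of $c$ to be distributed between $c_i$ and $c_j^*$. In a factor where $c=0$, one of $c_i,c_j^*$ vanishes. So some listed factorization has $c_i\in aR$ and $c_j^*\in bR$.

Fix a listed factorization and a bound on the number of terms of the two quotients. The pairs $(i,j)$ for which these work form an internal set. By saturation, finitely many factorizations serve all pairs, which proves (7).

The torsion subgroup $\Theta$ of the resulting $E$ is finite, hence internal. Replace $H$ by the preimage of $\Theta$ in $G$, and replace $v$ by its average over $\Theta$. The new $v$ lies in $V$ and is nonzero, since $\hat v(0)$ is unchanged. The new $c$ and $c_j$ are the images of the old ones in $\mathbb C_{\mathcal U}[\Gamma/\Theta]$, divided by $|\Theta|$.

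After renaming, (7) holds with $E$ torsion-free. At most $K'|\Gamma|$ of the $c_j$ are nonzero in almost every instance, where $K'=K|\Theta|$ is a fixed integer.

**[0023]** *Step 4: the greatest common divisor.* Now $R_0=\mathbb C_{\mathcal U}[E]$ is a Laurent polynomial ring, possibly in no variables. It contains $c$, which is nonzero because its constant term is $\|v\|^2$.

The ring $R$ is a free $R_0$-module, with a basis consisting of one monomial from each coset of $E$, including $1$. So nonzero elements of $R_0$ can be cancelled in $R$. Moreover, an element of $R_0$ divides an element of $R$ exactly when it divides all its coordinates.

Let $g\in R_0$ be a greatest common divisor of all coordinates of all $c_j$. It is nonzero since $v\ne0$. For a prime $p$ of $R_0$, choose $i$ so that $p$ divides $c_i$ to the same order as $g$. Choose $j$ so that $p$ divides $c_j^*$ to the same order as $g^*$. Then (7) gives $\operatorname{ord}_pc\le\operatorname{ord}_pg+\operatorname{ord}_pg^*$. Hence

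$$gg^*=c\,\eta\quad\text{for some }\eta\in R_0.\tag{8}$$

**[0024]** *Step 5: the comb.* For $x\in V$, define $q(x)\in R$ by $[x,v]=g\,q(x)$. The map $q$ is linear and satisfies $q(\Pi^tx)=z^tq(x)$. By saturation, there is an integer $L'$ such that every $q(\phi_j)$ has at most $L'$ terms.

In almost every instance one can thus choose quotients $c_j/g$ with at most $L'$ terms. By uniqueness, their limits are the $q(\phi_j)$. Define a vector $y$, instance by instance, by letting $\langle\phi_j,y\rangle$ be the constant term of the chosen quotient.

By linearity, $\langle x,y\rangle$ is the constant term of $q(x)$ for every $x\in V$. Applying this to $\Pi^{-t}x$ shows that $\langle x,\Pi^ty\rangle$ is the coefficient of $z^t$ in $q(x)$. So $y$ is $H$-invariant, and

$$[x,v]=g\,[x,y]\qquad(x\in V).\tag{9}$$

In almost every instance, at most $L'K'|\Gamma|$ pairs $(j,t)$ with $t\in\Gamma$ have $\langle\phi_j,\Pi^ty\rangle\ne0$. Some shift of $y$ therefore has weight at most $L'K'$. It follows that $w(y)\le sL'K'$ and $y\in V$.

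Using (9) with $x=v$ and with $x=y$, and then (8), gives

$$c=g\,[v,y]=g\,[y,v]^*=gg^*[y,y]=c\,\eta\,[y,y].$$

Thus $\eta\,[y,y]=1$. Comparing coordinates shows that $[y,y]$ is a unit of $R_0$, and so has a single term. In particular $y\neq 0$, and that term is the constant $\|y\|^2$.

Consequently $y$ satisfies (3). In almost every instance it is a comb with spectrum $H^\perp\ni0$ and weight at most $sL'K'$. This contradicts the choice of the instances. ∎

**[0025]** *Proof of Theorem 1.* By Lemma 4 there are combs $b_1,\dots,b_n$ of weight at most $F_1$ whose spectra $C_1,\dots,C_n$ cover $\mathbb Z_n$. Let $C_a$ be a coset of $\Lambda_a=H_a^\perp$. The shifts of $b_a$ by representatives of $G/H_a$ are orthogonal and have weight at most $sF_1$. By Lemma 1, $b_a$ is $K_1$-regular with group $H_a$, for an integer $K_1=K_1(s)$.

Put $N=(K_1^2)!$. If $C_a$ meets $C_{a'}$, then Lemma 2 gives

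$$[\Lambda_a:\Lambda_a\cap\Lambda_{a'}]=[H_a+H_{a'}:H_a]\le K_1^2,$$

so $N\Lambda_a\subseteq\Lambda_{a'}$. Therefore $C_a\setminus\bigcup_{a'<a}C_{a'}$ is a union of cosets of $N\Lambda_a$. As $a$ varies, these cosets partition $\mathbb Z_n$.

For such a coset $C\subseteq C_a$, define a comb $b_C$ by $\hat b_C=1_C\hat b_a$. It is the projection of $b_a$ onto an eigenspace of the group $(N\Lambda_a)^\perp$. Since $\Lambda_a$ is cyclic, that group contains $H_a$ with index at most $N$. So $b_C$ is a combination of at most $N$ shifts of $b_a$, and every shift of $b_C$ has weight at most $NsF_1$.

The normalized $b_C$ generate a comb basis $\Psi$. Every column of $\Phi^*\Psi$ has at most $NsF_1$ nonzero entries, and Lemma 1 bounds the rows in terms of $s$ alone.

The converse follows from

$$\Phi^*\Pi^t\Phi=(\Phi^*\Psi)(\Psi^*\Pi^t\Psi)(\Psi^*\Phi),$$

whose middle factor has one nonzero entry per column. ∎

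**[0026]** *Proof of the Corollary.* For prime $n$, a partition of $\mathbb Z_n$ into cosets consists either of singletons or of the whole group. These give the two stated kinds of basis.

In the Fourier case, fix $j$. Each function $t\mapsto\langle\phi_i,\Pi^t\phi_j\rangle$ has at most $F(s)$ frequencies. By [D9], it either vanishes identically or has fewer than $F(s)$ zeros. If $s+1$ of these functions were nonzero and $n>(s+1)F(s)$, they would all be nonzero at some $t$, contrary to $s(\Phi)\le s$.

So at most $s$ basis vectors share a frequency with $\phi_j$, and hence each frequency occurs in at most $s$ basis vectors. The shifts of $\phi_j$ span a space of dimension at most $s$, so $\phi_j$ has at most $s$ frequencies. ∎

**[0027]** Theorem 2 rests on a property of circulant matrices. Dvir and Liu [D12] write arbitrary circulant matrices as low-rank plus sparse. The next lemma shows that, when the product of rank and density is small, both summands can be taken circulant. The correction by majority vote follows an idea from linearity testing [D13].

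**Lemma 5.** *Suppose that $f(a-b)=P_{ab}+Z_{ab}$ for $a,b\in\mathbb Z_n$, where $P$ has rank at most $r$, $Z$ has at most $\delta n^2$ nonzero entries, and $r\delta\le1/400$. Then $f=g+h$ with $\|\hat g\|_0\le2r$ and $\|h\|_0\le2\delta n$.*

*Proof.* Call a row *light* if $Z$ has at most $5\delta n$ nonzero entries in it. At most $n/5$ rows are not light. For each $u$, the matrix

$$Z_{a+u,b+u}-Z_{ab}=P_{ab}-P_{a+u,b+u}$$

has rank at most $2r$. Its rows with both $a$ and $a+u$ light are spanned by at most $2r$ of them. They therefore vanish outside a set $B_u$ of at most $20r\delta n\le n/20$ columns.

Call a column *good* if it lies in $B_u$ for at most $n/4$ values of $u$. At most $n/5$ columns are not good. If $a$ is light and $b$ is good, then $Z_{a+u,b+u}=Z_{ab}$ for at least $(1-\frac15-\frac14)n>n/2$ values of $u$.

Let $h(t)$ be the value taken by more than half of the entries of $Z$ on the diagonal $a-b=t$, or $0$ if there is no such value. Then $\|h\|_0\le2\delta n$. With $g=f-h$, one has $g(a-b)=P_{ab}$ whenever $a$ is light and $b$ is good.

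The circulant matrix of $g$ has rank $\varrho=\|\hat g\|_0$. Take an invertible $\varrho\times\varrho$ submatrix and translate both of its index sets by $u$, which does not change its entries. By averaging, for some $u$ its rows that are not light and its columns that are not good number at most $2\varrho/5$ in total. Deleting them leaves a submatrix of $P$ of rank at least $3\varrho/5$. Hence $\varrho\le2r$. ∎

**[0028]** *Proof of Theorem 2.* As in the lower bounds of [D6], the available sparsity is divided among dyadic scales. Let $\mu_j$ be the fraction of shifts of $x$ whose support contains $j$. Then $\sum_j\mu_j\le k$, and

$$f(a-b)=\sum_j\langle\Pi^ax,\phi_j\rangle\overline{\langle\Pi^bx,\phi_j\rangle}.\tag{10}$$

The $j$th summand is a matrix of rank at most one with $\mu_j^2n^2$ nonzero entries. For $l\in\mathbb Z$, put

$$r_l=|\{j:\mu_j>2^{-l}\}|,\qquad\delta_l=\sum_{\mu_j\le2^{-l}}\mu_j^2 .$$

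Summing two geometric series for each $j$ gives

$$\sum_{l\in\mathbb Z}\bigl(2^{-l}r_l+2^l\delta_l\bigr)\le4k .$$

Call $l$ *exceptional* if its term exceeds $1/10$. At most $40k$ scales are exceptional. At any other scale $r_l\delta_l\le1/400$, so (10) and Lemma 5 give

$$f=g_l+h_l,\qquad\|\hat g_l\|_0\le2^l/5,\qquad\|h_l\|_0\le2^{-l}n/5 .$$

Here $g_l=0$ for $l\le0$, and $g_l=f$ for $2^l\ge n$. So $f$ is the sum of the differences

$$d=g_{l'}-g_l=h_l-h_{l'}$$

over consecutive nonexceptional scales $l<l'$. If $\beta=l'-l-1$ exceptional scales lie between them, then

$$\|d\|_0\,\|\hat d\|_0\le\tfrac{3}{10}2^{-l}n\cdot\tfrac3{10}2^{l'}\le2^\beta n/4 .$$

The numbers $\beta$ add up to at most $40k$, which proves the inequality of the theorem. By [D8], every nonzero difference has $\beta\ge2$, so there are at most $20k$ of them.

For prime $n$, [D9] shows that for each nonzero $d$ one of $\|d\|_0,\|\hat d\|_0$ exceeds $n/2$. The other is then at most $2^\beta$. Assign $d$ to $g$ if the smaller is $\|\hat d\|_0$, and to $h$ otherwise. Summing over the nonzero differences gives $\|\hat g\|_0+\|h\|_0\le\sum2^\beta\le2^{40k}$. ∎

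## EXAMPLES

**[0029]** For $n=2^J$, the frequencies are partitioned by $\{0\}$ and the cosets $2^l+2^{l+1}\mathbb Z_n$, $0\le l<J$. The resulting comb bases have slide number $1$ and contain combs of $J$ different spacings. So for composite $n$, partitions involving many different subgroups do occur.

**[0030]** Let $n\ge5$ be prime and $J=\lceil\log_2n\rceil$. Split $\{0,\dots,n-1\}$ repeatedly into two intervals of nearly equal lengths. The associated Haar basis $\Phi$ consists of the constant vector and, for each interval that is split, a unit vector supported on it, constant on its two parts and of sum zero.

A vector with $p$ jumps has weight at most $pJ+1$, since each jump lies inside at most one interval per level. Hence $s(\Phi)\le3J+1$.

The constant vector has $n$ nonzero coefficients in every all-pass filtered standard basis. The Haar basis also contains a vector supported on two points, which has at least $n-1$ frequencies. So $D(\Phi,\Psi)\ge n-1$ for every comb basis $\Psi$. Bertrand's postulate now gives

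$$F(3J+1)\ge2^{J-1}\qquad(J\ge3).$$

Thus a slide number of order $\log n$ already permits a basis almost maximally far from all comb bases.

**[0031]** For the same $n$, let $x$ be the indicator of an interval of length $\ell=\lfloor n/4\rfloor$. All its shifts are $k$-sparse in the Haar basis, with $k=2J+1$. Its autocorrelation $f$ has $2\ell-1$ nonzero values.

Suppose $f=g+h$. If $g=0$, then $\|h\|_0=2\ell-1$. Otherwise [D9] gives $\|\hat g\|_0+\|h\|_0\ge n+1-\|f\|_0\ge2\ell-1$. Since $2\ell-1$ has order $2^{k/2}$, the exponential dependence in Theorem 2 cannot be avoided.

## WHAT IS CLAIMED IS:

1. A family of orthonormal bases, of arbitrary lengths, has bounded slide number if and only if its members differ from comb bases by unitary matrices with boundedly many nonzero entries per row and column.

2. For prime lengths, the comb bases of claim 1 are the Fourier basis and the all-pass filtered standard bases.

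3. The bound in claim 1 grows at least exponentially with the slide number.

4. If a vector of prime length has all its cyclic shifts $k$-sparse in one orthonormal basis, then its autocorrelation is a sum of at most $2^{40k}$ spikes and pure tones. This is sharp apart from the constant in the exponent.

## DOCUMENTS CITED

[D1] N. Freris, O. Öçal, M. Vetterli, WO 2015/038648 A1; also *Recursive compressed sensing*, arXiv:1312.4895.

[D2] M. J. Cantero, L. Moral, L. Velázquez, *Five-diagonal matrices and zeros of orthogonal polynomials on the unit circle*, Linear Algebra Appl. 362 (2003).

[D3] E. Simoncelli, W. Freeman, E. Adelson, D. Heeger, *Shiftable multiscale transforms*, IEEE Trans. Inform. Theory 38 (1992).

[D4] G.-S. Cheon, B. Shader, *Sparse orthogonal matrices and the Haar wavelet*, Discrete Appl. Math. 101 (2000).

[D5] G. Schlichting, *Operationen mit periodischen Stabilisatoren*, Arch. Math. 34 (1980); G. Bergman, H. Lenstra, *Subgroups close to normal subgroups*, J. Algebra 127 (1989).

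[D6] M. Fredman, *The complexity of maintaining an array and computing its partial sums*, J. ACM 29 (1982); M. Pătraşcu, E. Demaine, *Logarithmic lower bounds in the cell-probe model*, SIAM J. Comput. 35 (2006).

[D7] P. Erdős, R. Rado, *Intersection theorems for systems of sets*, J. London Math. Soc. 35 (1960).

[D8] D. Donoho, P. Stark, *Uncertainty principles and signal recovery*, SIAM J. Appl. Math. 49 (1989).

[D9] T. Tao, *An uncertainty principle for cyclic groups of prime order*, Math. Res. Lett. 12 (2005), Theorem 1.1.

[D10] C. C. Chang, H. J. Keisler, *Model Theory*, 3rd ed., North-Holland, 1990, Sections 4.1 and 6.1.

[D11] E. Hrushovski, *Stable group theory and approximate subgroups*, J. Amer. Math. Soc. 25 (2012).

[D12] Z. Dvir, A. Liu, *Fourier and circulant matrices are not rigid*, Theory of Computing 16 (2020).

[D13] M. Blum, M. Luby, R. Rubinfeld, *Self-testing/correcting with applications to numerical problems*, J. Comput. System Sci. 47 (1993).
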